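# On the sparsity of coarse variables in two-grid convergence estimates

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The sharp two-grid constant $K$ of Falgout, Vassilevski and Zikatanov equals the measure $\mu(PR)$ for an optimal, generally dense, choice $R$ of coarse variables. We show that $R$ cannot always be replaced by a sparse matrix. For each $\varepsilon\in(0,1/2]$ we construct positive definite matrices of order $n$, with a stencil size depending only on $\varepsilon$ and with any large condition number $\kappa$, for which Richardson smoothing and a sparse, well-conditioned $P$ with at most $\varepsilon n$ columns give $K\le1+\varepsilon$. Yet every $R$ with at most $sn$ nonzeros, $1\le s\le c\sqrt n$, has measure at least $c\kappa s^{-\varepsilon}$. So does every classical interpolation with that many nonzeros and at most $(1-\varepsilon)n$ coarse points. If its rows have bounded norm, the bound applies to its exact two-grid constant too. The threshold of $n^{3/2}$ nonzeros is sharp for these matrices. A second family, whose stencil also depends on a prescribed distance $r$, gives a measure of order $\kappa$ for every interpolation–restriction pair of range $r$ with at most $(1-\varepsilon)n$ coarse variables. The examples are built on expander graphs, and we show that this gap in coarse dimension does not occur on meshes.

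KEY WORDS: two-grid methods, algebraic multigrid, coarse variables, sparse interpolation, lower bounds

## 1. Introduction

This paper examines how much of the sharp two-grid theory of [7] survives when its ingredients have to be sparse. That theory identifies the two-grid constant $K(P)$ with the measure $\mu(PR_*)$ of [6], where $R_*=(P^T\widetilde MP)^{-1}P^T\widetilde M$ and $\widetilde M$ is the symmetrized smoother. The sufficient conditions of [6] thereby become necessary, but for a dense $R_*$. It is argued informally in [7, Section 4.2], from the decay of inverse matrices [5], that a sparse substitute is accurate enough when the smoother is well conditioned. If so, nothing would be lost by designing algebraic multigrid (AMG) methods around sparse coarse variables, such as the point values of classical AMG or the averages of plain aggregation.

Our main results, Theorems 4.1 and 5.1, show that almost all coarsening can be lost. In both, a sparse interpolation keeps at most a fraction $\varepsilon$ of the unknowns and has convergence factor at most $\varepsilon$ with Richardson smoothing.

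Theorem 4.1 concerns a fixed stencil size and arbitrary sparsity patterns. It excludes sparse restrictions for the given $P$. It also excludes every sparse classical interpolation with bounded rows, and every plain aggregation with small aggregates, that *discards* a fraction $\varepsilon$ of the unknowns. Theorem 5.1 gives the corresponding bound on the measure for arbitrary coarse variables of range $r$, at the price of a stencil that depends on $r$. The theorems of [7] are unaffected. What fails is their extension to sparse $R$.

The closest AMG results are positive ones. The optimal coarse space is spanned by eigenvectors [3, 15], and a change of basis puts it in classical form [3], without regard to sparsity. Fast compatible relaxation makes the ideal interpolation decay [4]. Proposition 6.1 below shows what decay yields: a number of nonzeros per row that is polynomial in the condition number. Our lower bound shows that such growth really occurs.

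For shift-invariant spaces, approximation and approximation by local schemes have long been known to differ [2, 11], but there the space is fixed. A recent lower bound of Ye [16] concerns multiscale bases computed from local information. Here the competing method may inspect the whole matrix and choose a different, much larger coarse space. We know of no earlier separation of this kind.

Section 2 fixes notation and describes the product construction behind both examples. Section 3 proves an extension lemma for expanding matrices. Section 4 treats sparse restrictions and classical interpolation, and Section 5 treats general local coarse variables. Section 6 gives two situations in which sparse coarse variables do suffice.

## 2. Preliminaries

Vectors carry the Euclidean norm, also when they are written as rectangular arrays. Operators carry the spectral norm. We write $\operatorname{nnz}$ for the number of nonzero entries. The matrix $A$ is symmetric positive definite (s.p.d.), of order $n$, with condition number $\kappa$. Distances between unknowns are taken in the graph of $A$.

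### 2.1. The two-grid constant and the measure

We use the Richardson smoother $M=\|A\|I$. Its symmetrization $\widetilde M=M^T(M+M^T-A)^{-1}M$ satisfies

$$\tfrac12\|A\|\,I\le\widetilde M\le\|A\|\,I. \tag{2.1}$$

By [7, Theorem 4.3], the two-grid method with a full-rank interpolation $P\in\mathbb R^{n\times n_c}$ has convergence factor $1-1/K(P)$, where

$$K(P)=\sup_{\mathbf v\ne0}\ \min_{\mathbf w\in\operatorname{Range}(P)}\frac{\|\mathbf v-\mathbf w\|_{\widetilde M}^2}{\|\mathbf v\|_A^2}. \tag{2.2}$$

The *measure* of an $n\times n$ matrix $Q$ is

$$\mu(Q)=\sup_{\mathbf v\ne0}\frac{\|(I-Q)\mathbf v\|^2_{\widetilde M}}{\|\mathbf v\|_A^2}.$$

Thus $K(P)\le\mu(PR)$ for every $R$. Unlike [6, 7], we require $RP=I$ only where we say so. Since $\mu(0)\le\kappa$, a measure of order $\kappa$ is no better than having no coarse space.

An interpolation is *classical* if it has the form $\begin{bmatrix}W\\ I\end{bmatrix}$ after the unknowns are reordered. Its *injection* is then $R=[0,\ I]$.

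**Definition 2.1.** The pair $(A,P)$ is *$\varepsilon$-good with stencil bound $\Delta$* if

1. $A$, $P$ and $P^TAP$ have at most $\Delta$ nonzeros in each row and column;
2. the support of each column of $P$ has diameter at most 2;
3. $n_c\le\varepsilon n/2$, $\operatorname{cond}(P)\le1+\varepsilon$ and $K(P)\le1+\varepsilon$.

### 2.2. A product construction

Throughout, we fix $0<\varepsilon\le1/2$ and put

$$\rho=\lceil2/\varepsilon\rceil,\qquad \tau=\varepsilon/10 .$$

Let $D\in\mathbb R^{\rho N\times N}$ have no zero column, let $B\in\mathbb R^{q\times q}$, and assume

$$\|D\|\le\tau,\qquad\|B-I\|\le\tau. \tag{2.3}$$

A fine vector is a pair $\mathbf v=(U,Z)$ with $U\in\mathbb R^{\rho N\times q}$ and $Z\in\mathbb R^{N\times q}$. A coarse vector is an array $X\in\mathbb R^{N\times q}$. Hence $n=(\rho+1)Nq$ and $n_c=Nq$. Define

$$PX=(DX,\ XB^T),\qquad G(U,Z)=UB^T-DZ,\qquad A=G^TG+\sigma I. \tag{2.4}$$

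The pair $(P,G)$ is a real version of the hypergraph product of Tillich and Zémor [14]. One may also think of $P$ as a gradient and $G$ as a curl, as in [9].

**Lemma 2.1.** *For every $\kappa\ge20/\varepsilon$ there is a $\sigma\in(0,\tau]$ for which $A$ has condition number $\kappa=\|A\|/\sigma$. The pair $(A,P)$ is then $\varepsilon$-good, with a stencil bound that depends only on the largest number of nonzeros in a row or column of $D$ and $B$. The singular values of $P$ lie in $[1-\tau,1+2\tau]$. The mapping $R_0(U,Z)=ZB^{-T}$ satisfies $R_0P=I$ and $\mu(PR_0)\le1+7\tau$.*

**Proof.** By (2.3), both $\|P\|^2$ and $\|G\|^2$ are at most $(1+\tau)^2+\tau^2$, and $\|PX\|\ge(1-\tau)\|X\|$. This gives the singular values and the condition number of $P$.

Since $GP=0$, the smallest eigenvalue of $A$ is $\sigma$. We take $\sigma=\|G\|^2/(\kappa-1)$, which is at most $\tau$. Clearly $R_0P=I$, and

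$$(I-PR_0)\mathbf v=\big((G\mathbf v)B^{-T},\,0\big),\qquad\text{so}\qquad\|(I-PR_0)\mathbf v\|\le\frac{\|\mathbf v\|_A}{1-\tau}. \tag{2.5}$$

With (2.1) this gives

$$K(P)\le\mu(PR_0)\le\frac{\|A\|}{(1-\tau)^2}\le\frac{1+3\tau+2\tau^2}{(1-\tau)^2}\le1+7\tau .$$

The stencil bounds follow from (2.4) and $P^TAP=\sigma P^TP$. Finally, column $(k,l)$ of $P$ is supported on the unknowns $U_{il}$ with $D_{ik}\ne0$ and the unknowns $Z_{kj}$ with $B_{jl}\ne0$. Both groups are nonempty. The entry of $A$ joining $U_{il}$ to $Z_{kj}$ is $-D_{ik}B_{jl}\ne0$, so the support has diameter at most 2. □

### 2.3. Test vectors

The lower bounds come from vectors in $\operatorname{Range}(P)$ that one row of $Q$ fails to detect.

**Lemma 2.2.** *Let $A,P$ be as in (2.4). Suppose that $\mathbf v\in\operatorname{Range}(P)$ satisfies $\mathbf v_a=1$ and $(Q\mathbf v)_a=0$ for some unknown $a$. Then*

$$\mu(Q)\ge\frac{\kappa}{2\|\mathbf v\|^2}.$$

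*If, in addition, $Q=P'R$ with $RP'=I$, and row $a$ of $Q$ has norm at most $\omega$, where $\omega\ge1$, then*

$$K(P')\ge\frac{\kappa}{8\omega^2\|\mathbf v\|^2}.$$

**Proof.** We have $\|\mathbf v\|_A^2=\sigma\|\mathbf v\|^2$ and $\|(I-Q)\mathbf v\|\ge1$, so (2.1) gives the first bound. In the second case, row $a$ of $I-Q$ annihilates $\operatorname{Range}(P')$, takes the value 1 on $\mathbf v$, and has norm at most $2\omega$. Hence $\mathbf v$ has distance at least $1/(2\omega)$ from $\operatorname{Range}(P')$, and (2.2) applies. □

**Remark 2.1.** The smoother enters our lower bounds only through $\lambda_{\min}(\widetilde M)\ge\|A\|/2$. Every smoother that contracts in the $A$-norm has $\widetilde M\ge A$, and therefore $\lambda_{\min}(\widetilde M)\ge\|A\|/\operatorname{cond}(\widetilde M)$. All lower bounds below thus hold for any such smoother after division by $\operatorname{cond}(\widetilde M)$. They say nothing useful about smoothers that relax directly on the columns of $P$.

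## 3. An extension lemma

We now choose $D$ and $B$ so that any small set of their equations can be solved stably, using only a prescribed set of columns. Put

$$\beta=\frac{\varepsilon}{16},\qquad\gamma=\frac{\tau\beta}{4\sqrt\rho},\qquad g=1+\frac2\gamma .$$

Fix an integer $t$ so large that $b=\beta^2t/2$ satisfies $b\ge8g^{4/\varepsilon}$, and let $\delta=1/(4e^3\rho t^4)$. These constants depend only on $\varepsilon$, and $8<b\le t-3$. From now on $N$ is sufficiently large.

**Lemma 3.1.** *There are $D\in\mathbb R^{\rho N\times N}$ and $B\in\mathbb R^{N\times N}$ that satisfy (2.3) and have the following properties.*

1. *In both matrices, each row has at most $t$ nonzeros and each column has between 1 and $\rho t$. Every nonzero has modulus at least $\theta=\tau/(2\sqrt{\rho t})$.*
2. *In both matrices, any $j\le\delta N$ rows have nonzeros in at least $(t-2)j$ columns.*
3. *$B$ has no zero submatrix with at least $\beta N/b$ rows and at least $\beta N$ columns.*

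**Proof.** The patterns come from the usual random construction of expanders. Let $\rho'=\rho$ for $D$ and $\rho'=1$ for $B$. Take independent uniform permutations $\pi_1,\dots,\pi_t$ of $\{1,\dots,\rho'N\}$, and join row $i$ to the columns $\pi_1(i),\dots,\pi_t(i)$ modulo $N$. The counts in property 1 then hold.

Fix $j\le\delta N$ rows and reveal their $tj$ values one at a time. Each value repeats an earlier residue with conditional probability at most $2tj/N$. A failure of property 2 requires at least $2j$ repetitions. Its probability is therefore at most

$$\sum_{1\le j\le\delta N}\binom{\rho'N}{j}\binom{tj}{2j}\Big(\frac{2tj}N\Big)^{2j}\le\sum_{1\le j\le\delta N}\Big(\frac{e^3\rho t^4j}{N}\Big)^j\le\frac13 .$$

For $\rho'=1$, a given submatrix of the size in property 3 is empty with probability at most $(1-\beta)^{t\beta N/b}\le e^{-2N}$. There are at most $4^N$ submatrices. Hence suitable patterns exist. After renumbering the rows by $\pi_1$, the pattern of $B$ contains the diagonal.

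By the theorem of Marcus, Spielman and Srivastava [12], the edges of a bipartite graph with maximum degree at most $d$ can be signed so that the signed adjacency matrix has norm at most $2\sqrt d$. Apply this with $d=\rho t$ to the pattern of $D$ and to the off-diagonal pattern of $B$. Multiply the signed matrices by $\theta$, and give $B$ a unit diagonal. Then (2.3) holds. □

The next lemma is a quantitative form of the unique-neighbour argument used for expander codes [13].

**Lemma 3.2 (Extension lemma).** *Let $T$ be either matrix of Lemma 3.1. Let $J$ be a set of at most $\delta N$ rows, each having at least $b$ nonzeros in a set $F$ of columns. Then for every $\mathbf f\in\mathbb R^J$ there is a $\mathbf y$ supported in $F$ with*

$$(T\mathbf y)|_J=\mathbf f,\qquad\|\mathbf y\|\le g\,|J|^{\varepsilon/4}\|\mathbf f\|.$$

**Proof.** For empty $J$ take $\mathbf y=0$. Otherwise, let $d_l$ be the number of rows of $J$ that have a nonzero in column $l$. Call such a nonzero *private* if $d_l=1$. By properties 1 and 2, the number of nonzeros in these rows that are not private is

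$$\sum_{d_l\ge2}d_l\le2\sum_{d_l\ge1}(d_l-1)\le4|J|.$$

Let $J'$ consist of the rows with more than $b/2$ such nonzeros. Then $|J'|\le8|J|/b$. Each row of $J\setminus J'$ has at least $b/2$ private nonzeros in $F$. These form a vector of norm at least $\theta\sqrt{b/2}=\gamma$.

Suppose that $\mathbf y'$ is supported in $F$ and solves the equations in $J'$. We correct each equation in $J\setminus J'$ by adding a multiple of its vector of private nonzeros in $F$. The corrections have disjoint supports, and none affects another equation in $J$. Since $\|T\|\le2$, their sum has norm at most $(\|\mathbf f\|+2\|\mathbf y'\|)/\gamma$. The resulting solution satisfies

$$\|\mathbf y\|+\|\mathbf f\|\le g\,(\|\mathbf y'\|+\|\mathbf f\|).$$

Construct $\mathbf y'$ in the same way. The recursion reaches the empty set after at most $1+\log|J|/\log(b/8)$ steps. As $\log g\le(\varepsilon/4)\log(b/8)$, the bound follows. □

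An arbitrary column set can be pruned so that Lemma 3.2 applies to every row that meets it.

**Lemma 3.3.** *Every set $F$ of columns of $B$ contains a set $F^\circ$ with $|F^\circ|\ge|F|-4\beta N$ such that each row of $B$ has either no nonzeros or at least $b+1$ nonzeros in $F^\circ$.*

**Proof.** As long as some row violates the condition, delete the columns in which it has nonzeros. Each step uses a new row and deletes at most $2b$ columns. If the process stops in fewer than $\lceil\beta N/b\rceil$ steps, at most $2\beta N$ columns have been deleted.

Otherwise, consider the situation after $\lceil\beta N/b\rceil$ steps. At most $2\beta N+2b\le3\beta N$ columns have been deleted. The rows used so far vanish on the remaining columns, so fewer than $\beta N$ columns remain, by property 3. Thus $|F|\le4\beta N$, and we may take $F^\circ=\emptyset$. □

## 4. Sharp lower bounds for sparse restriction and classical interpolation

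In this section $A$ and $P$ are given by (2.4) with the matrices of Lemma 3.1. Thus $q=N$ and $n=(\rho+1)N^2$.

### 4.1. The lower bounds

**Theorem 4.1.** *There are constants $c,\Delta>0$, depending only on $\varepsilon$, with the following property. For all large $N$ and all $\kappa\ge20/\varepsilon$, the pair $(A,P)$ is $\varepsilon$-good with stencil bound $\Delta$, and for $1\le s\le c\sqrt n$:*

1. *Every $R\in\mathbb R^{n_c\times n}$ with $\operatorname{nnz}(R)\le sn$ satisfies*
$$\mu(PR)\ge c\,\kappa\,s^{-\varepsilon}.$$
*Moreover, every row of every left inverse of $P$ has at least $c\sqrt n$ nonzeros.*

2. *Let $P'$ be any classical interpolation with at most $(1-\varepsilon)n$ columns and $\operatorname{nnz}(P')\le sn$. Let $R$ be its injection, and let $\omega\ge1$ bound the norms of the rows of $P'$. Then*
$$\mu(P'R)\ge c\,\kappa\,s^{-\varepsilon},\qquad K(P')\ge c\,\kappa\,s^{-\varepsilon}\omega^{-2}.$$

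**Proof.** The pair is $\varepsilon$-good by Lemma 2.1. Put $s_1=5s/\varepsilon$, and take $c$ so small that $s_1\le\delta N$. In both parts the test vector has the form

$$\mathbf v=P(\mathbf x\mathbf y^T)=\big((D\mathbf x)\mathbf y^T,\ \mathbf x(B\mathbf y)^T\big),\qquad\|\mathbf x\|,\|\mathbf y\|\le3g\,s_1^{\varepsilon/4}. \tag{4.1}$$

Since $\|P\|\le2$, such a vector satisfies

$$\|\mathbf v\|^2\le4(3g)^4s_1^{\varepsilon}. \tag{4.2}$$

For a set $\Sigma$ of unknowns, let $J_U$ be the set of indices $i$ for which some $U_{il}$ lies in $\Sigma$. Let $J_Z$ be the set of indices $j$ for which some $Z_{kj}$ lies in $\Sigma$.

*Part 1.* Some row $(k,l)$ of $R$ has a support $\Sigma$ of size at most $(\rho+1)s\le s_1$. Each row of $D$ has at least $t-3\ge b$ nonzeros outside column $k$. Apply Lemma 3.2 on these columns, with right-hand side $-(D\mathbf e_k)|_{J_U}$, and add $\mathbf e_k$ to the solution. Do the same for $B$, column $l$ and the rows $J_Z$. We obtain vectors as in (4.1) with

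$$\mathbf x_k=1,\quad(D\mathbf x)|_{J_U}=0,\qquad\mathbf y_l=1,\quad(B\mathbf y)|_{J_Z}=0 .$$

Then $\mathbf v$ vanishes on $\Sigma$. Hence $(R\mathbf v)_{kl}=0$, whereas $X=\mathbf x\mathbf y^T$ has $X_{kl}=1$. Consequently

$$\|(I-PR)\mathbf v\|=\|P(X-R\mathbf v)\|\ge1-\tau .$$

Together with $\|\mathbf v\|_A^2=\sigma\|\mathbf v\|^2$, (2.1) and (4.2), this proves the bound on the measure. The same construction gives $RPX\ne X$ whenever one row of $R$ has at most $\delta N$ nonzeros. This proves the assertion about left inverses.

*Part 2.* Let $Q=P'R$, so that $\operatorname{nnz}(Q)\le sn$. At least $\varepsilon n$ columns of $Q$ are zero. At least $\varepsilon n/2$ of them belong to $U$, because $Z$ has at most $\varepsilon n/2$ entries. For each $i$ put

$$F_i=\{l:\ \text{the column of }Q\text{ belonging to }U_{il}\text{ is zero}\},$$

and let $F_i^\circ$ be given by Lemma 3.3. Then

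$$\sum_i|F_i^\circ|\ge\frac{\varepsilon n}2-4\beta\rho N^2\ge\frac{\varepsilon n}4 .$$

Hence there is an unknown $a=U_{il}$, with $l\in F_i^\circ$, whose row in $Q$ has a support $\Sigma$ of size at most $4s/\varepsilon$. In particular $|\Sigma|+1\le s_1$.

Lemma 3.2, applied to $D$ with all columns allowed, gives $\mathbf x$ with

$$(D\mathbf x)_i=1,\qquad(D\mathbf x)_{i'}=0\quad\text{for }i'\in J_U\setminus\{i\}.$$

Next, apply Lemma 3.2 to those rows of $B$ in $J_Z$ that meet $F_i^\circ$. Use the columns $F_i^\circ\setminus\{l\}$ and the corresponding entries of $-B\mathbf e_l$ as right-hand side, and add $\mathbf e_l$ to the solution. The remaining rows in $J_Z$ vanish on $F_i^\circ$. We thus obtain $\mathbf y$ with

$$\mathbf y_l=1,\qquad\operatorname{supp}\mathbf y\subset F_i,\qquad(B\mathbf y)|_{J_Z}=0 .$$

Both vectors obey the bounds in (4.1), and $\mathbf v_a=1$. Furthermore, $\mathbf v$ vanishes on $\Sigma$:

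- at an unknown $Z_{kj}\in\Sigma$, because $(B\mathbf y)_j=0$;
- at an unknown $U_{i'l'}\in\Sigma$ with $i'\ne i$, because $(D\mathbf x)_{i'}=0$;
- at an unknown $U_{il'}\in\Sigma$, because then $l'\notin F_i$ and so $\mathbf y_{l'}=0$.

Therefore $(Q\mathbf v)_a=0$. Lemma 2.2 and (4.2) complete the proof. □

For example, take $\kappa=n$. The method based on $P$ has convergence factor at most $\varepsilon$, and its coarse matrix $\sigma P^TP$ is sparse and well conditioned. A classical method with bounded rows and at most $cn^{3/2}$ nonzeros has $K$ of order at least $n^{1-\varepsilon/2}$, unless it keeps more than $(1-\varepsilon)n$ points.

**Corollary 4.1 (Plain aggregation).** *In Theorem 4.1, partition the unknowns into aggregates of size at most $s\le c\sqrt n$. Let $P'$ have full rank and at most $(1-\varepsilon)n$ columns, each supported in one aggregate. Then $K(P')\ge c\kappa s^{-1-\varepsilon}$.*

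**Proof.** In the block of $P'$ belonging to an aggregate, choose a maximal square submatrix whose determinant has the largest modulus. Multiply the block by its inverse. The range does not change. By Cramer's rule, the result is a classical interpolation with entries of modulus at most 1 and at most $s$ nonzeros per row. Apply part 2 with $\omega^2=s$. □

### 4.2. Sharpness

For these matrices, neither the range of $s$ nor the dependence on $\omega$ can be improved in order.

**Proposition 4.1.** *Let $A$ and $P$ be as in Theorem 4.1.*

1. *$P$ has a left inverse with at most $N$ nonzeros per row and measure at most $1+\varepsilon$. There is a classical interpolation with $n_c$ columns, at most $tN$ nonzeros per row, and the same measure.*
2. *For every $\omega\ge1$ there is a classical $P'$ with $2n_c$ columns, at most $2t^2$ nonzeros per row and rows of norm at most $\omega$, such that $K(P')\le3(1+\kappa\omega^{-2})$.*

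**Proof.** For part 1, take $R_0$ from Lemma 2.1 and the interpolation $Z\mapsto(DZB^{-T},Z)$. The product of the latter with its injection is $PR_0$.

For part 2, split $U$ and $D$ into their first $N$ rows, $U_1$ and $D_1$, and the remaining rows, $U_2$ and $D_2$. Take $(U_1,Z)$ as the coarse points and interpolate by

$$U_2=\omega D_2(U_1B^T-D_1Z).$$

The bounds on the rows follow from Lemma 3.1 and (2.3). Given $X$, the coarse values $Z=XB^T$ and $U_1=D_1X+\omega^{-1}XB^{-T}$ produce $U_2=D_2X$. Thus $PX$ lies within $\omega^{-1}\|XB^{-T}\|$ of $\operatorname{Range}(P')$. Taking $X=R_0\mathbf v$ and using (2.5), we get

$$\operatorname{dist}(\mathbf v,\operatorname{Range}(P'))\le\frac{\|\mathbf v\|_A}{1-\tau}+\frac{\|\mathbf v\|}{\omega(1-\tau)^2}.$$

Now (2.1), (2.2) and $\tau\le1/20$ give the bound on $K(P')$. □

Compatible relaxation does not reveal the difficulty. With $Z$ as the coarse grid, the fine block of $A$ consists of copies of $B^TB+\sigma I$, whose condition number is at most $1+\varepsilon$.

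## 5. General local coarse variables

The framework of [6, 7] allows coarse variables that are neither point values nor moments over disjoint aggregates. We now treat all local choices together.

**Definition 5.1.** A pair $P'\in\mathbb R^{n\times n'}$, $R\in\mathbb R^{n'\times n}$ has *range $r$* if, for every $j$, the union of the supports of column $j$ of $P'$ and row $j$ of $R$ has diameter at most $r$.

We keep $D$ and replace $B$. The new $B$ is close to the identity, but on every small ball it is diagonally similar to a matrix with a very large null space. A local pair can be carried through these similarities without increasing its number of coarse variables.

Given a square matrix $H$, draw an arc from $j$ to $l$ whenever $H_{jl}\ne0$. A walk may traverse arcs in either direction. Its *gain* is the number of forward steps minus the number of backward steps.

The following lemma is related to Haviv's low-rank matrices on graphs without short odd cycles [8]. Its proof uses the familiar device of interpolating a periodic function on the likely values of a sum (compare [1]).

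**Lemma 5.1.** *For every integer $L\ge2$ there is a real matrix $H$, of some order $q$, such that $\dim\operatorname{Null}(I-H)\ge(1-\varepsilon/2)q$ and every closed walk of length less than $L$ has gain zero.*

**Proof.** Let $m=\lceil4L^4/\varepsilon\rceil$. Index rows and columns by $(\mathbb Z/L\mathbb Z)^m$, so that $q=L^m$. Let $\zeta=e^{2\pi\mathrm i/L}$. The vectors $\varphi_\chi(j)=\zeta^{\chi\cdot j}$, for $\chi\in\{0,\dots,L-1\}^m$, form a basis of $\mathbb C^q$. Write $|\chi|=\chi_1+\dots+\chi_m$ and $\mathbf 1=(1,\dots,1)$, and define

$$(S\mathbf y)(j)=\mathbf y(j+\mathbf 1),\qquad\Lambda\varphi_\chi=|\chi|\,\varphi_\chi .$$

Then $S\varphi_\chi=\zeta^{|\chi|}\varphi_\chi$. The operator $\Lambda$ is a sum of $m$ operators, each acting on a single coordinate of the index.

Choose a polynomial $p$ of degree $d\le2L\sqrt{m/\varepsilon}$ such that

$$p(u)=\zeta^{-u}\quad\text{for all integers }u\text{ with }\ |u-m(L-1)/2|\le L\sqrt{m/\varepsilon},$$

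and put $H_0=S\,p(\Lambda)$. For uniformly distributed $\chi$, the sum $|\chi|$ has mean $m(L-1)/2$ and variance at most $mL^2/12$. By Chebyshev's inequality, $H_0\varphi_\chi=\varphi_\chi$ for all but at most $\varepsilon q/12$ indices $\chi$.

Let $H$ be the entrywise real part of $H_0$. It fixes every vector that is fixed by both $H_0$ and $\overline{H_0}$. Hence $\operatorname{rank}(I-H)\le\varepsilon q/6$.

If $H_{jl}\ne0$, then $l$ and $j+\mathbf 1$ differ in at most $d$ coordinates. Along a walk of length less than $L$, these exceptional coordinates number at most $(L-1)d<m$. Some coordinate therefore increases by 1 at every forward step and decreases by 1 at every backward step. If the walk is closed, its gain is a multiple of $L$. The gain has modulus less than $L$, so it is zero. □

**Theorem 5.1.** *For every integer $r\ge1$ there are constants $c,\Delta>0$, depending only on $\varepsilon$ and $r$, with the following property. For infinitely many $n$ and every $\kappa\ge20/\varepsilon$, there is an $\varepsilon$-good pair $(A,P)$ with stencil bound $\Delta$ and $\operatorname{cond}(A)=\kappa$ such that*

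$$\mu(P'R)\ge c\,\kappa$$

*for every pair $(P',R)$ of range $r$ with $n'\le(1-\varepsilon)n$ coarse variables. If also $RP'=I$ and $\omega\ge1$ bounds the norms of the rows of $P'R$, then $K(P')\ge c\kappa\omega^{-2}$.*

**Proof.** Take $H$ from Lemma 5.1 with $L=6r+4$, and put

$$\lambda=\tau/\|H\|,\qquad B=I-\lambda H .$$

Here $\lambda<1$, since $H$ has the eigenvalue 1. Take $D$ from Lemma 3.1, and define $A,P$ by (2.4). By Lemma 2.1 the pair is $\varepsilon$-good, with a stencil bound independent of $N$ and $\kappa$.

*Local heights.* Let $d_H$ denote the distance in the undirected graph of $H$. For $d_H(j,l)\le2r+1$, let $h(j,l)$ be the gain of a walk from $j$ to $l$ of length at most $2r+1$. Since $3(2r+1)<L$, Lemma 5.1 shows that $h$ is well defined and that

$$h(j,l)=h(j,k)+h(k,l) \tag{5.1}$$

whenever all three terms are defined.

For an unknown $a$, let $\bar a$ be its column index in $U$ or $Z$. Row $(i,j)$ of $G$ involves only unknowns with $d_H(\bar a,j)\le1$. Therefore two unknowns $a,a'$ at distance at most $r$ satisfy $d_H(\bar a,\bar a')\le2r$.

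*A rescaled matrix of small rank.* Let $Q=P'R$. Its entries vanish between unknowns at distance greater than $r$. Define $\widehat Q$, with the same zero entries, by

$$\widehat Q_{aa'}=\lambda^{-h(\bar a,\bar a')}Q_{aa'} .$$

The matrix $Q$ is a sum of $n'$ matrices of rank at most one, each supported on a set of diameter at most $r$. Choose a point $a_0$ in one such set. On that set, (5.1) gives

$$\lambda^{-h(\bar a,\bar a')}=\lambda^{h(\bar a_0,\bar a)}\,\lambda^{-h(\bar a_0,\bar a')} .$$

The rescaling thus preserves the rank of each summand, and $\operatorname{rank}\widehat Q\le n'\le(1-\varepsilon)n$.

The vectors $(U,0)$ with $U(I-H)^T=0$ form a space of dimension at least

$$\rho Nq\,(1-\varepsilon/2)\ge(1-\varepsilon/2)^2n>(1-\varepsilon)n .$$

This space therefore contains a nonzero $\mathbf w=(U,0)$ with $\widehat Q\mathbf w=0$. Normalize it so that $\mathbf w_a=1=\max_{a'}|\mathbf w_{a'}|$ for some unknown $a$.

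*Conversion to a test vector.* Put

$$\widetilde U_{il}=\begin{cases}\lambda^{-h(\bar a,l)}U_{il},& d_H(\bar a,l)\le2r+1,\\ 0,&\text{otherwise.}\end{cases}$$

If $d_H(\bar a,j)\le2r$ and $H_{jl}\ne0$, then $h(\bar a,l)=h(\bar a,j)+1$. For such $j$ and all $i$, it follows that

$$(\widetilde UB^T)_{ij}=\lambda^{-h(\bar a,j)}\Big(U_{ij}-\sum_lH_{jl}U_{il}\Big)=0 . \tag{5.2}$$

Let $J$ be the set of indices $i$ for which some unknown $U_{il}$ is within distance $r$ of $a$. Its size is bounded in terms of $\Delta$ and $r$, so $|J|\le\delta N$ for large $N$. Let $D_J$ and $\widetilde U_J$ consist of the rows indexed by $J$. By Lemma 3.2, $D_J$ has full row rank, and its pseudoinverse satisfies $\|D_J^+\|\le g|J|^{\varepsilon/4}$. Define

$$X=D_J^+\widetilde U_J,\qquad\mathbf v=PX .$$

The array $DX$ agrees with $\widetilde U$ in the rows $J$. By (5.2), the array $XB^T=D_J^+\widetilde U_JB^T$ vanishes in every column $j$ with $d_H(\bar a,j)\le2r$. Hence

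$$\mathbf v_{a'}=\lambda^{-h(\bar a,\bar a')}\mathbf w_{a'}\qquad\text{for every }a'\text{ within distance }r\text{ of }a .$$

In particular $\mathbf v_a=1$ and $(Q\mathbf v)_a=(\widehat Q\mathbf w)_a=0$. Finally,

$$\|\mathbf v\|\le2g\,|J|^{\varepsilon/4}\,\lambda^{-(2r+1)}\sqrt{|J|\,q},$$

which is bounded in terms of $\varepsilon$ and $r$. Lemma 2.2 gives both assertions. □

**Remark 5.1.** Since the bound on the measure does not need $RP'=I$, it also limits convergence proofs based on a local quasi-interpolant. The window method of [7, Section 6] is an example. For windows of diameter at most $r$, the interpolant in [7, Lemma 6.2] comes from a pair of range $r$ with one coarse variable per selected eigenvector. Its measure is at most the constant in [7, (6.10)]. For the matrices of Theorem 5.1, that constant is therefore at least $c\kappa$ unless more than $(1-\varepsilon)n$ eigenvectors are selected.

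## 6. When sparse coarse variables suffice

Two elementary observations explain why the examples need both a large condition number and an expanding graph. The first is the decay argument of [5, 7] with the dependence on $\kappa$ made explicit. The second uses the shifted grids of [10].

**Proposition 6.1.** *Let $A$ be any s.p.d. matrix, let $P$ have full rank, and let $M=\|A\|I$.*

1. *Suppose that $P$ has at most $\Delta$ nonzeros in each row and column. For each integer $\ell\ge1$ there is an $R$, not necessarily a left inverse of $P$, with at most $\Delta^{2\ell}$ nonzeros per row and*
$$\mu(PR)\le2K(P)+\kappa\big(1-\operatorname{cond}(P)^{-2}\big)^{2\ell}.$$

2. *Suppose that the unknowns are located at points of $\mathbb R^d$ and that each column of $P$ is supported in an axis-parallel cube of side $h_0$. For each $\ell\ge1$ there is a $P'$ with at most $(1+1/\ell)^dn_c$ orthonormal columns, each supported in one cell of a grid of side $\ell h_0$, such that $\mu(P'P'^T)\le2K(P)$.*

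**Proof.** By (2.1) and (2.2),

$$\|A\|\operatorname{dist}(\mathbf v,\operatorname{Range}(P))^2\le2K(P)\|\mathbf v\|_A^2 . \tag{6.1}$$

For part 1, scale $P$ so that $\|P\|=1$, and put $R=\sum_{i=0}^{\ell-1}(I-P^TP)^iP^T$. This matrix has the stated sparsity, and $I-PR=(I-PP^T)^\ell$. The latter operator is the identity on $\operatorname{Range}(P)^\perp$ and has norm $(1-\operatorname{cond}(P)^{-2})^\ell$ on $\operatorname{Range}(P)$. Now apply (2.1) and (6.1).

For part 2, shift the grid uniformly at random. The support of a column of $P$ meets at most $(1+1/\ell)^d$ cells on average. For some shift, cutting all columns along the cells therefore produces at most $(1+1/\ell)^dn_c$ pieces. In each cell choose an orthonormal basis for the span of its pieces, and let these vectors be the columns of $P'$. Then $P'P'^T$ is the orthogonal projection onto a space containing $\operatorname{Range}(P)$, and (6.1) applies. □

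Suppose that $K(P)$, $\operatorname{cond}(P)$ and $\Delta$ are bounded. Part 1 gives a bounded measure with $\kappa^{O(1)}$ nonzeros per row of $R$. Theorem 4.1 shows that order $\min\{\kappa^{1/\varepsilon},\sqrt n\}$ can be necessary. On a mesh, part 2 removes the dependence on $\kappa$ at the cost of a slightly larger coarse space.

We have not tried to optimize the constants, which are large. Two questions remain open: whether the stencil in Theorem 5.1 can be made independent of $r$, and whether other matrices raise the threshold in Theorem 4.1 from $n^{3/2}$ to $n^2$.

## REFERENCES

1. J. Aspnes, R. Beigel, M. Furst, and S. Rudich, "*The expressive power of voting polynomials*", Combinatorica **14**(1994), pp. 135–148.
2. C. de Boor and R.-Q. Jia, "*Controlled approximation and a characterization of the local approximation order*", Proceedings of the American Mathematical Society **95**(1985), pp. 547–553.
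3. J. Brannick, F. Cao, K. Kahl, R. D. Falgout, and X. Hu, "*Optimal interpolation and compatible relaxation in classical algebraic multigrid*", SIAM Journal on Scientific Computing **40**(2018), pp. A1473–A1493.
4. J. Brannick and L. Zikatanov, "*Algebraic multigrid methods based on compatible relaxation and energy minimization*", in Domain Decomposition Methods in Science and Engineering XVI, Springer, 2007, pp. 15–26.
5. S. Demko, W. F. Moss, and P. W. Smith, "*Decay rates for inverses of band matrices*", Mathematics of Computation **43**(1984), pp. 491–499.
6. R. D. Falgout and P. S. Vassilevski, "*On generalizing the algebraic multigrid framework*", SIAM Journal on Numerical Analysis **42**(2004), pp. 1669–1693.
7. R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, "*On two-grid convergence estimates*", Numerical Linear Algebra with Applications **12**(2005), pp. 471–494.
8. I. Haviv, "*On minrank and forbidden subgraphs*", ACM Transactions on Computation Theory **11**(2019).
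9. R. Hiptmair, "*Multigrid method for Maxwell's equations*", SIAM Journal on Numerical Analysis **36**(1998), pp. 204–225.
10. D. S. Hochbaum and W. Maass, "*Approximation schemes for covering and packing problems in image processing and VLSI*", Journal of the ACM **32**(1985), pp. 130–136.
11. R.-Q. Jia, "*A counterexample to a result concerning controlled approximation*", Proceedings of the American Mathematical Society **97**(1986), pp. 647–654.
12. A. W. Marcus, D. A. Spielman, and N. Srivastava, "*Interlacing families I: Bipartite Ramanujan graphs of all degrees*", Annals of Mathematics **182**(2015), pp. 307–325.
13. M. Sipser and D. A. Spielman, "*Expander codes*", IEEE Transactions on Information Theory **42**(1996), pp. 1710–1722.
14. J.-P. Tillich and G. Zémor, "*Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength*", IEEE Transactions on Information Theory **60**(2014), pp. 1193–1202.
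15. J. Xu and L. T. Zikatanov, "*Algebraic multigrid methods*", Acta Numerica **26**(2017), pp. 591–721.
16. C. Ye, "*An order-one lower bound on the error of scalable generalized multiscale finite element space constructions*", arXiv:2607.13888, 2026.
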